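# Catapult Dynamics in Quadratic Nets by Reflection

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent can converge at learning rates for which the linearized model diverges. Meltzer, Chen and Liu [1] derived explicit windows for this catapult phase in four models: pure quadratic models, quadratic models with bias, two-layer homogeneous nets, and ReLU nets. In this work we obtain all four windows from one observation: a gradient step is a weighted average of the weight vector and a mirror image of it. The weights therefore stay bounded because a ball is convex. The proof keeps the constants of [1], holds at every width, and also shows that the losses have a finite sum.

## 1 Introduction

A linear model trained with squared loss is unstable when the learning rate $\eta$ exceeds $2/H_0$, where $H_0$ is the top eigenvalue of the neural tangent kernel (NTK) at initialization. Nets of finite width can tolerate larger learning rates. Their loss first grows exponentially and then falls. Lewkowycz et al. [2] named this regime the *catapult phase*.

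The main result of [1], stated in its Table 1, is a set of sufficient conditions for this phase in four models trained on one datapoint. The derivation follows the squared weight norm through a step of gradient descent. With a bias, the resulting recursion has no definite sign, so a second recursion is derived and added to it. For ReLU nets, the weights are split by projectors and a reduced norm is followed instead.

We look at the step itself. Draw the sphere centered at the origin that passes through the current weights. By homogeneity, the step runs along a chord of this sphere and covers the fraction $\eta H/4$ of it, where $H$ is the current NTK. For $\eta H<4$ it stops short of the far end. A bias only changes the inner product in which the sphere and the gradient are measured, and the ReLU case is the homogeneous case with the dead neurons deleted.

Section 3.3 contains the entire proof. The appendices are not needed for it. They give exact statements on three further topics that [1] treats by perturbation theory.

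**Notations:** We write $w\cdot w'$ and $|w|$ for the Euclidean inner product and norm, $w^2$ for $|w|^2$, and $\circ$ for the entrywise product. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote an inner product adapted to the model and its norm. A subscript $t$ refers to step $t$ of training.

## 2 Related works

The two-layer linear net was solved in [2] through a closed recursion for the output and the NTK. Zhu et al. [3] used a similar recursion for the quadratic approximation of a ReLU net, and Kalra et al. [4] studied its fixed points for nonzero labels. Liang and Montúfar [5] determined the convergence region of the linear net with an arbitrary label. Gess and Heydecker [6] analyzed stochastic catapults in linear nets and in specially initialized ReLU nets.

The closest work is [1], which contains the only proof known to us that covers all four models. The windows and the monotone quantities below are due to its authors. Like them, we use homogeneity and a bound on the gradient in terms of the weights. Our contribution is the reflection argument, which replaces their separate recursions. Expanding our equation (4) recovers the norm identities of [1, 2].

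The tools are classical. Steps that go part of the way to a mirror image are the relaxed projections of Agmon [7] and Motzkin and Schoenberg [8]. Euler's identity is standard for homogeneous nets [9], and Kunin et al. [10] use a weighted version for nets with biases. No result of these papers is assumed below.

## 3 Thresholds in the learning rate

### 3.1 Model definitions

As in [1], the dataset is the single point $(x,y)=(1,0)$. Let $z(\theta)$ be the output and $g=\nabla z$. The loss is $L=z^2/2$, the NTK is $H=g^2$, and gradient descent reads
$$\theta_{t+1}=\theta_t-\eta z_tg_t. \tag{1}$$

**Quadratic models.** For a symmetric matrix $\psi$ and a vector $\phi$ with $\psi\phi=0$,
$$z=\phi\cdot\theta+\frac{\zeta}{2}\,\theta\cdot\psi\theta,\qquad g=\phi+\zeta\psi\theta .$$
The model is *pure* if $\phi=0$ and has a *bias* otherwise. We put $\kappa=\zeta^2\lambda_{\max}(\psi^2)$.

**Homogeneous nets.** For $\theta=(u,v)\in\mathbb R^n\times\mathbb R^n$,
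$$z=\frac{v\cdot\sigma(u)}{\sqrt n},\qquad g=\frac{\big(v\circ\sigma'(u),\ \sigma(u)\big)}{\sqrt n}.$$
Here $\sigma(u)=a_+u$ for $u\ge0$ and $\sigma(u)=a_-u$ for $u\le0$, with $0\le a_-\le a_+$ and $a_+>0$. Any convention $\sigma'(0)\in[a_-,a_+]$ is allowed.

The ReLU net has $(a_-,a_+)=(0,1)$. For it we assume that no entry of $u_0$ is exactly zero. This is implicit in [1] and holds almost surely for Gaussian weights.

### 3.2 Summary of Results

| Model | Monotone quantity $N(\theta)$ | $K$ |
|---|---|---|
| Pure quadratic | $\theta^2$ | $\kappa\,\theta_0^2$ |
| Quadratic with bias | $\theta^2+(\phi\cdot\theta)^2/\phi^2$ | $2\phi^2+\kappa N(\theta_0)$ |
| Homogeneous net | $\theta^2$ | $a_+^2\theta_0^2/n$ |
| ReLU net | $\theta^2$ | $H_0$ |

*Table 1. The intervals $(2/H_0,\,4/K)$ are exactly the four catapult windows of [1].*

**Theorem 1.** *In each model of Table 1, suppose $\eta>0$ and $\eta K<4$. Then $N(\theta_t)$ never increases, and it strictly decreases whenever $L_t>0$. In particular the weights stay bounded. Moreover,*
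$$\sum_{t\ge0}L_t\le\frac{N(\theta_0)}{2\eta\,(4-\eta K)} .$$
*Hence the loss tends to zero for every super-critical learning rate in $(2/H_0,\,4/K)$.*

We add three comments.

- The derivation in [1] gives the monotonicity of $N$, and so a bounded loss. The bound on $\sum_t L_t$ supplies the convergence of the loss to zero.
- A window is nonempty exactly when $K<2H_0$. This holds for ReLU nets whenever $H_0>0$. For wide homogeneous nets with standard Gaussian weights, $H_0\to a_+^2+a_-^2$ and $K\to2a_+^2$, so it holds with probability tending to one if $a_->0$.
- The lower endpoint $2/H_0$ plays no part in convergence. It causes the initial rise of the loss, which we prove in Appendix A.

### 3.3 The Proof

**Lemma 2.** *Suppose that an inner product on weight space satisfies*
$$\langle g,\theta\rangle=2z\quad\text{and}\quad\|g\|^2\le K\qquad\text{whenever }\|\theta\|\le\|\theta_0\|. \tag{2}$$
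*If $\eta>0$ and $\eta K<4$, then the conclusions of Theorem 1 hold with $N(\theta)=\|\theta\|^2$.*

*Proof.* Take $\theta$ in the ball $\|\theta\|\le\|\theta_0\|$ and let $\theta'=\theta-\eta zg$. If $g=0$, then $z=0$ and nothing moves. Otherwise, reflect $\theta$ in the hyperplane orthogonal to $g$. By (2), the mirror image is
$$\theta^*=\theta-\frac{2\langle g,\theta\rangle}{\|g\|^2}\,g=\theta-\frac{4}{\|g\|^2}\,zg .$$
This is itself a gradient step, with learning rate $4/\|g\|^2$. Therefore
$$\theta'=(1-p)\,\theta+p\,\theta^*,\qquad 0<p=\frac{\eta\|g\|^2}{4}\le\frac{\eta K}{4}<1. \tag{3}$$
Since $\|\theta^*\|=\|\theta\|$, convexity gives $\|\theta'\|\le\|\theta\|$. So the iterates never leave the ball.

The point $\theta'$ cuts the chord $[\theta,\theta^*]$ into two pieces. By the intersecting chords theorem, the product of their lengths is
$$\|\theta\|^2-\|\theta'\|^2=p(1-p)\|\theta-\theta^*\|^2=8\eta(1-p)L\ \ge\ 2\eta(4-\eta K)L. \tag{4}$$
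Summing over the steps completes the proof. ∎

*Proof of Theorem 1.* It remains to check (2).

**Quadratic models.** The product $g\cdot\theta$ counts the quadratic part of $z$ twice and the linear part once, so we give the direction of $\phi$ double weight. Let $\hat\phi=\phi/|\phi|$, with $\hat\phi=0$ in the pure model, and set
$$\langle w,w'\rangle=w\cdot w'+(\hat\phi\cdot w)(\hat\phi\cdot w').$$
Then $\|\theta\|^2=N(\theta)$. Since $\phi\cdot\psi\theta=0$, we have $\hat\phi\cdot g=|\phi|$, and so
$$\langle g,\theta\rangle=g\cdot\theta+\phi\cdot\theta=2z,\qquad \|g\|^2=2\phi^2+\zeta^2(\psi\theta)^2\le2\phi^2+\kappa\|\theta\|^2 .$$
This gives the first two rows.

**Nets.** Use the Euclidean inner product. From $u\sigma'(u)=\sigma(u)$ and $0\le\sigma'\le a_+$ we get
$$g\cdot\theta=2z,\qquad g^2\le a_+^2\theta^2/n .$$
This gives the third row, including the case $a_-=0$.

A ReLU neuron with $u_{i,0}<0$ has zero output and zero gradient, so it never moves. Delete these neurons, keeping the prefactor $1/\sqrt n$. This changes $\theta_t^2$ by a constant, and the remaining weights satisfy $\theta_0^2/n=H_0$. The last display now gives the fourth row. ∎

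The same picture explains the opposite threshold in [1]. For $p>1$ the step overshoots the chord, and the equalities in (4) show that the norm cannot decrease. Thus if $H\ge c\,\theta^2$ everywhere and $\eta c\,\theta_0^2>4$, the norm is nondecreasing for all time. One can take $c=\zeta^2\lambda_{\min}(\psi^2)$ in the first row and $c=a_-^2/n$ in the third.

## 4 Conclusions

The four windows of [1] express a single condition: no step should carry the weights past their mirror image. The constant $4$ is the degree of homogeneity times the factor $2$ in the formula for a reflection. The extra term in the model with bias is the change of inner product that restores Euler's identity.

For generic datasets, [1] also gives approximate arguments for convergence, some of which assume a frozen NTK eigenvector. These lie outside its Table 1, and we do not prove them. Appendix C gives a rigorous statement over a number of steps proportional to the width. Convergence of ReLU nets well beyond $\eta H_0=4$ needs a different idea, since the step then leaves the ball.

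## A Early Time Dynamics

Here we show that the loss grows exponentially until it is of order $n$. Appendix A of [1] argues this perturbatively, and [3] proves growth to order $n/\log n$ for the quadratic approximation of a ReLU net. We allow any label $y$ and write $\epsilon=z-y$. Then $L=\epsilon^2/2$, and $\epsilon_t$ replaces $z_t$ in (1).

**Proposition 3.** *Let $\gamma>0$, $\ 2+2\gamma\le\eta H_0\le4$ and $\epsilon_0\ne0$. Suppose $\sqrt\eta\,|g(\theta)-g_0|\le\gamma/5$ on the ball $|\theta-\theta_0|\le r$. Then there is a time $T$ such that*
$$|\epsilon_{t+1}|\ge(1+\gamma)|\epsilon_t|\quad\text{for all }t<T,\qquad L_T\ge\frac{\gamma^2r^2}{72\,\eta}.$$

*Proof.* We have $\gamma\le1$ and $\sqrt\eta\,|g_0|\le2$. So any two gradients $g,\tilde g$ taken in the ball satisfy $\sqrt\eta\,|g|\le3$ and
$$\eta\,g\cdot\tilde g\ge2+2\gamma-\tfrac45\gamma-\tfrac1{25}\gamma^2\ge2+\gamma .$$
Along a segment, $z$ is continuous and piecewise polynomial, so
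$$\epsilon_{t+1}=\epsilon_t\Big(1-\eta\int_0^1g_t\cdot g\big((1-\tau)\theta_t+\tau\theta_{t+1}\big)\,d\tau\Big).$$
Hence $|\epsilon_{t+1}|\ge(1+\gamma)|\epsilon_t|$ when both $\theta_t$ and $\theta_{t+1}$ are in the ball. As $\epsilon$ is bounded there, the iterates first leave it at some time $T+1$. Adding up the step lengths gives
$$r<3\sqrt\eta\sum_{t\le T}|\epsilon_t|\le\frac{6\sqrt\eta}{\gamma}\,|\epsilon_T| .\qquad∎$$

**Quadratic models.** Since $|g-g_0|\le\sqrt\kappa\,|\theta-\theta_0|$, we may take $r=\gamma/(5\sqrt{\eta\kappa})$. Then $L_T\ge\gamma^4/(1800\,\eta^2\kappa)$. This is of order $n$ in the scaling of [1], where $\eta$ is of order one and $\kappa$ is of order $1/n$.

**Nets.** Fix $\gamma$ and let the initial weights be independent standard Gaussians. As in [11], we treat the neurons that start near the kink separately. Put
$$\rho=(\gamma/45)^2,\qquad r=\rho^{3/2}\sqrt n,\qquad S=\frac1n\sum_iv_{i,0}^2\,\mathbf 1\{|u_{i,0}|\le\rho|v_{i,0}|\}.$$
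Bounding the Gaussian density by its maximum gives $\mathbb ES\le4\rho/\pi$. By the law of large numbers, with probability tending to one we have $S\le2\rho$ and $H_0\ge a_+^2/2$. The latter implies $a_+\sqrt\eta\le3$.

Let $|\theta-\theta_0|\le r$, and let $F$ be the set of $i$ with $\sigma'(u_i)\ne\sigma'(u_{i,0})$. Each $i\in F$ has $|u_{i,0}|\le|u_i-u_{i,0}|$. So it is either counted in $S$ or satisfies $|v_{i,0}|\le|u_i-u_{i,0}|/\rho$. Therefore $\sum_{i\in F}v_{i,0}^2\le nS+r^2/\rho^2\le3\rho n$, and
$$|g-g_0|\le\frac{a_+}{\sqrt n}\Big(r+\Big(\sum_{i\in F}v_{i,0}^2\Big)^{1/2}\Big)\le3a_+\sqrt\rho\le\frac{\gamma}{5\sqrt\eta}.$$
Proposition 3 gives $L_T\ge\gamma^2\rho^3n/(72\eta)$. This includes ReLU nets.

## B A Single Datapoint with a Positive Label

Appendix B.4 of [1] argues that the ReLU threshold moves by only $O(1/n)$ when the label is a positive constant. The next statement makes this exact.

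We take $\sigma'(0)=0$ here. Almost surely the convention is irrelevant: for each history of signs, $u_{i,t}$ is a polynomial in $\theta_0$ with nonzero linear part, so it vanishes only on a null set.

**Proposition 4.** *Train the ReLU net on $(1,y)$, where $0<\eta y\le\sqrt n/10$. If*
$$\eta H_0<4+\eta^2y(z_0-y)/n,$$
*then $\eta H_t<5$ for all $t$, and $z_t$ converges to $y$ or to $0$.*

The second limit cannot be dropped. If $v_0=-u_0$, then $v_t=-u_t$ and $z_t\le0$ for all $t$.

*Proof.* Call a neuron live if $u_i>0$. Dead neurons never move. Put
$$h=\eta H=\frac\eta n\sum_{\rm live}(u_i^2+v_i^2),\qquad s=\frac{\eta z}{\sqrt n}=\frac\eta n\sum_{\rm live}u_iv_i,\qquad b=\frac{\eta y}{\sqrt n},\qquad e=s-b .$$
Note that $|s|\le h/2$. A step sends each live pair to $(u_i-ev_i,\ v_i-eu_i)$. If no neuron dies, the new values are
$$h'=(1+e^2)h-4es,\qquad s'=(1+e^2)s-eh .$$
Define $W=4+be-h$ and $U=4+be+h$. For the linear net, the region $W>0$ is the ellipsoid found in [5]. Substitution gives
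$$W'=(1+es)W, \tag{5}$$
$$W'U'-WU=We^2\big[\,2h-s^2(4-be-h)+2bs(1-h)\,\big]. \tag{6}$$

By hypothesis $W_0>0$. In (5) we have $1+es\ge1-b^2/4>0$. Removing the neurons that die in a step can only increase $W$, because
$$W=4-b^2-\frac\eta n\sum_{\rm live}(u_i^2+v_i^2-bu_iv_i)$$
and each summand is nonnegative. Thus $W_t>0$ for all $t$. It follows that $h<4+h/20$, and hence $h<5$, $|e|<3$ and $0<W\le U<10$.

These bounds give
$$s^2(4-be-h)\le\tfrac14h^2(5-h)\le\tfrac{25}{16}h,\qquad|2bs(1-h)|\le\tfrac25h,$$
so the bracket in (6) is at least $h/30$.

At most $n$ steps involve a death. After the last one, $WU$ is positive, nondecreasing and bounded, and $W\ge WU/10$ stays away from zero. Summing (6) shows that $h_te_t^2\to0$.

Consequently $s_t(s_t-b)^2\to0$ and $s_{t+1}-s_t=e_t^2s_t-e_th_t\to0$. The first limit forces $s_t$ to approach the set $\{0,b\}$. The second prevents it from alternating between the two points. ∎

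## C Multiple Datapoints

Take $D$ datapoints $(x_\alpha,y_\alpha)$ with $x_\alpha\in\mathbb R^d$. We consider the pure quadratic model $z_\alpha=\frac\zeta2\theta\cdot\psi_\alpha\theta$ and the net $z_\alpha=n^{-1/2}\sum_iv_i\sigma(u_i\cdot x_\alpha)$. Let $J$ be the Jacobian of the output vector $z$, and set
$$\epsilon=z-y,\qquad L=\frac{\epsilon^2}{2D},\qquad Y=\frac{y^2}{D},\qquad H=\frac{JJ^T}{D}.$$

Both models satisfy $J\theta=2z$ and $\lambda_{\max}(H)\le C\theta^2$, with the constants $C$ used in Appendix C of [1]. To see the second claim, let $c\in\mathbb R^D$ be a unit vector.

- For the quadratic model, $c\cdot Hc=(c\otimes\theta)\cdot\Omega(c\otimes\theta)$, where $\Omega$ has blocks $\zeta^2\psi_\alpha\psi_\beta/D$. So we can take $C=\lambda_{\max}(\Omega)$.
- For the net, let $G$ be the Gram matrix of the inputs and $m_i=\sum_\alpha c_\alpha\sigma'(u_i\cdot x_\alpha)x_\alpha$. Then $m_i^2\le a_+^2\lambda_{\max}(G)$ and $c\cdot Hc=\frac1{nD}\sum_i\big((u_i\cdot m_i)^2+v_i^2m_i^2\big)$. So we can take $C=a_+^2\lambda_{\max}(G)/(nD)$.

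**Proposition 5.** *Suppose $\eta C\theta_0^2=4-2\delta$ with $\delta>0$. Then*
$$\theta_{t+1}^2-\theta_t^2\le-\eta\delta\Big(L_t-\frac{8Y}{\delta^2}\Big)\qquad\text{for all }t\le\frac{\delta^2}{8\eta^2CY}.$$
*If the labels vanish, this holds for all $t$, and $\sum_tL_t<\infty$.*

*Proof.* We expand the step $\theta'=\theta-\frac\eta DJ^T\epsilon$, as in [1]. While $\eta C\theta^2\le4-\delta$,
$$\theta'^2-\theta^2=\frac\eta D\big(\eta\,\epsilon\cdot H\epsilon-4\,\epsilon\cdot(\epsilon+y)\big)\le\frac\eta D\big(-\delta\epsilon^2+4|\epsilon||y|\big)\le-\eta\delta L+\frac{8\eta Y}{\delta}.$$
Each such step raises $\eta C\theta^2$ by at most $8\eta^2CY/\delta$. Starting from $4-2\delta$, it therefore stays at most $4-\delta$ over the stated range of $t$. When $Y=0$, summing over all $t$ gives the last claim. ∎

For fixed $\delta$, with $C$ of order $1/n$ and $\eta$ and $Y$ of order one, the range contains order $n$ steps. Throughout it, the weight norm falls whenever the loss exceeds the constant $8Y/\delta^2$, however many catapults occur.
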